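# Constraint Sets on Which Quasiconvex Functions Have Few Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** On a union of $k$ convex sets, a quasiconvex function has at most $k$ strict local minimizers. We ask what this bound, required of all quasiconvex functions, says about a closed set. In a Banach space, such a set is defined by a possibly infinite system of $k$-term linear disjunctions. In $\mathbb R^n$, for fixed $n$, its Betti numbers are bounded by a polynomial in $k$. In the plane, it is a union of $O(2^k)$ convex sets, and this order is optimal. In $\mathbb R^4$ it need not be a locally finite union of convex sets. We do not decide whether a finite decomposition always exists in $\mathbb R^3$. Applications to disjunctive and bilevel programming are given.

**Keywords** Quasiconvex programming · Local minimizers · Nonconvex constraint set · Disjunctive programming

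## 1 Introduction

We are concerned with the problem

$$\begin{aligned}\min\quad&f(x),\\ \text{s.t.}\quad&x\in C,\end{aligned}$$

where $C$ is a closed subset of a Banach space and $f$ is quasiconvex. Under coercivity and compactness assumptions, Aussel and Ye [3] proved that local solutions exist when $C$ is a locally finite union of closed convex sets. Their model is the disjunctive constraint $\min_{j\in J}g_j(x)\le0$.

This structure also limits the number of local solutions, since a convex piece contains at most one strict local minimizer. Define the *modality* $\mu(C)$ as the supremum, over all quasiconvex $f$, of the number of strict local minimizers of $f$ on $C$. We ask the converse question: *must a closed set of finite modality have a disjunctive structure, and of what size?*

The closest earlier work concerns visibility. Call $S\subset C$ *hidden* if no segment joining two distinct points of $S$ lies in $C$. Let $\omega(C)$ be the supremum of the sizes of hidden sets, and $\gamma(C)$ the least number of convex sets with union $C$. Strict local minimizers form a hidden set, so

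$$\mu(C)\le\omega(C)\le\gamma(C).$$

For closed planar sets, decomposition theorems under a bound on $\omega$ were obtained by Valentine [15], Eggleston [8], Breen and Kay [5], and Perles and Shelah [14]. The last paper also bounds the number of holes by $\omega^4$. Matoušek and Valtr [13] proved that $\gamma\le18\omega^3$ and that $\gamma$ can be of order $\omega^2$. In $\mathbb R^4$ there are closed sets with $\omega=2$ and $\gamma$ arbitrarily large; see [10] and [6, Sect. 3].

A bound on $\mu$ is a much weaker hypothesis. We will see that $\omega$ can be exponential in $\mu$ in the plane, and infinite with $\mu=2$ in $\mathbb R^4$. We nevertheless prove the following for closed sets with $\mu(C)\le k$.

- In any Banach space, $k$ hyperplanes separate $C$ from any disjoint open convex set.
- In any fixed dimension, the sum of the Betti numbers of $C$ is polynomially bounded in $k$. This extends the polynomial bound on holes in [14] to all dimensions, under the weaker hypothesis.
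- In the plane, the largest possible value of $\gamma(C)$ has order $2^k$. For epigraphs it is exactly $2^{k-1}$. It follows that the closed planar sets considered in [3] are exactly those of locally finite modality.

Section 2 introduces the tools, and Sect. 3 contains the structure theorems and the examples. In Sect. 4 we turn to disjunctive programs and to bilevel programs with a scalar upper level variable.

## 2 Preliminaries and Definitions

Throughout, $X$ is a real Banach space, $k$ is a positive integer, and functions take values in $\mathbb R\cup\{+\infty\}$. The open and closed balls are $B(x,r)$ and $\overline B(x,r)$. A function is quasiconvex if all the sets $S_a(f)=\{f\le a\}$ are convex. A point $x\in C$ with $f(x)<+\infty$ is a strict local minimizer if $f(y)>f(x)$ for all $y\in C\setminus\{x\}$ near $x$.

**Definition 2.1** Let $C\subset X$ be closed. It is a *locally finite union* of closed convex sets [3] if it is the union of a family of such sets and coincides, near each of its points, with a finite subunion. It is *locally starshaped* [2] if, for each $x\in C$, we have $[x,y]\subset C$ for all $y\in C$ near $x$. It has *locally finite modality* if, for each $x\in C$, there is $r>0$ with $\mu(C\cap\overline B(x,r))<\infty$.

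The modality can be described without reference to any function.

**Definition 2.2** Let $a_1,\dots,a_m\in C$ and $K_j=\operatorname{conv}\{a_1,\dots,a_j\}$. These points form a *ladder* in $C$ if there is $\varepsilon\in\,]0,1]$ such that

$$a_j+s(w-a_j)\notin C,\qquad 2\le j\le m,\quad w\in K_{j-1},\quad 0<s\le\varepsilon.\tag{1}$$

Equivalently, for $j\ge2$, the point $a_j$ lies outside $K_{j-1}$ and is isolated in $C\cap K_j$.

**Proposition 2.1** *For a closed set $C\subset X$ and $m\ge1$, the following are equivalent:*

(a) $\mu(C)\ge m$.

(b) *$C$ contains a ladder of length $m$.*

(c) *Some lower semicontinuous convex function has $m$ local minimizers on $C$ with distinct finite values.*

*If $X=\mathbb R^n$, the function in* (c) *can be taken real-valued and of class $C^1$.*

*Proof* Assume (a), and take $m$ strict local minimizers of a quasiconvex $f$. The largest of their values is attained at a vertex of their convex hull. Call this vertex $a_m$ and repeat with the remaining points. Then $a_j\notin K_{j-1}$ and $f\le f(a_j)$ on $K_j$, which gives (b). Conversely, the points of a ladder are strict local minimizers of the quasiconvex function $x\mapsto\inf\{j:x\in K_j\}$.

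Assume (c), and order the minimizers by increasing value. By convexity, $f<f(a_j)$ on $K_{j-1}$ and on $K_j\setminus\{a_j\}$. This gives (b).

Finally, assume (b). Let $E$ be a finite-dimensional subspace containing the ladder, with $E=X$ if $X=\mathbb R^n$. Give $E$ a Euclidean norm and let $d_j$ be the distance to $K_j$. Choose closed balls $B_j\subset E$ centered at $a_j$ such that $B_j\cap C\cap K_j=\{a_j\}$ and $B_j\cap K_{j-1}=\emptyset$. By compactness, there is $\eta>0$ such that $d_j^2\ge\eta$ on $C\cap\operatorname{bd}B_j$ and, for $j<m$, on $B_{j+1}$.

Put $f=\sum_jM_jd_j^2$ on $E$ and $f=+\infty$ elsewhere. Since $f(a_j)$ depends only on $M_1,\dots,M_{j-1}$, we can choose the $M_j>0$ successively so that $M_j\eta>f(a_j)$. A minimizer $b_j$ of $f$ on $C\cap B_j$ then avoids $\operatorname{bd}B_j$, so it is a local minimizer on $C$. Moreover,
$$f(b_j)\le f(a_j)<M_j\eta\le f(b_{j+1}).\qquad\square$$

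If $K$ is closed and convex, a ladder in $C\cap K$ is a ladder in $C$. Hence

$$\mu(C\cap K)\le\mu(C).\tag{2}$$

Closed sets with $\omega<\infty$ are locally starshaped [9], and so are locally finite unions of closed convex sets [3, Proposition 2.2]. The exact condition is as follows.

**Proposition 2.2** *A closed set $C\subset X$ is locally starshaped if and only if the strict local minimizers on $C$ of every lower semicontinuous quasiconvex function form a discrete set. In particular, closed sets of locally finite modality are locally starshaped.*

*Proof* Let $C$ be locally starshaped and let $x$ be a strict local minimizer. For $y\in C\setminus\{x\}$ near $x$, we have $[x,y]\subset C$ and $f\le f(y)$ on this segment. Thus $y$ is not a strict local minimizer.

Suppose now that $C$ is not locally starshaped at a point, say $0$. Choose successively $y_j\in C$, $s_j\in\,]0,1[$ and $\varepsilon_j>0$ with
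$$\overline B(s_jy_j,\varepsilon_j)\cap C=\emptyset,\qquad\|y_{j+1}\|\le\varepsilon_j/2.$$
Since $0\in C$, we have $\varepsilon_j<s_j\|y_j\|$, so $y_j\to0$. The sets $L_j=\operatorname{cl}\operatorname{conv}\{0,y_j,y_{j+1},\dots\}$ are compact, and $L_{j+1}\subset\overline B(0,\varepsilon_j/2)$.

Let $t_j$ be the least $t\in[s_j,1]$ for which $ty_j+(1-t)L_{j+1}$ meets $C$, and let $a_j$ be a common point. Then $t_j>s_j$. Also $\|a_j\|>\varepsilon_j/2$, so $a_j\notin L_{j+1}$. By minimality, $\tau a_j+(1-\tau)w\notin C$ for $w\in L_{j+1}$ and $s_j/t_j\le\tau<1$. Hence $a_j$ is isolated in $C\cap Q_j$, where $Q_j=\operatorname{conv}(L_{j+1}\cup\{a_j\})$.

We have $Q_{j+1}\subset L_{j+1}\subset Q_j$ and $\bigcap_jQ_j=\{0\}$. Put $f(0)=0$, $f=1/j$ on $Q_j\setminus Q_{j+1}$, and $f=2$ outside $Q_1$. This function is lower semicontinuous and quasiconvex. Its strict local minimizers include $0$ and the points $a_j\to0$. □

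We build ladders from proximal normals. Let $C\subset\mathbb R^n$ be closed and nonempty, let $u\notin C$, and let $a$ be a nearest point of $C$ to $u$. The open half-space
$$H=\{x:\langle u-a,x-a\rangle>0\}$$
is called a *cap* of $C$ with *foot* $a$. Part (ii) of the next lemma is the classical argument of Krasnosel'skii [11].

**Lemma 2.1** *Let $C\subset\mathbb R^n$ be closed and nonempty.*

(i) *If a ladder lies in a cap $H$, appending the foot of $H$ gives a ladder. Hence $\mu(C\cap K)\le\mu(C)-1$ for every closed convex $K\subset H$.*

(ii) *Let $y\in C$, $o\in\mathbb R^n$ and $z\in[y,o]\setminus C$. There are caps containing $[z,o]$ whose feet are arbitrarily close to $[y,z]$.*

(iii) *Every nonempty compact convex set $K$ disjoint from $C$ lies in a cap.*

(iv) *If $C$ is compact and disconnected, two of its caps cover $\mathbb R^n$.*

*Proof* (i) We have
$$\|a+s(w-a)-u\|^2-\|a-u\|^2=-2s\langle u-a,w-a\rangle+s^2\|w-a\|^2.$$
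This is negative for small $s>0$, uniformly for $w$ in a compact subset of $H$. So (1) holds.

(ii) Fix $0<r<\operatorname{dist}(z,C)$. Moving from $z$ to $y$, let $u$ be the first point at distance $r$ from $C$, and let $a\in C$ be nearest to $u$. All points of $[z,u]$ are at distance at least $r$ from $a$, so $\langle u-a,z-u\rangle\ge0$. Each $x\in[z,o]$ has the form $u+\tau(z-u)$ with $\tau\ge1$. Therefore $\langle u-a,x-a\rangle\ge r^2$.

(iii) Take a closest pair $u\in K$, $a\in C$. Then $\langle u-a,x-a\rangle\ge\|u-a\|^2$ on $K$.

(iv) Split $C$ into two disjoint nonempty compact sets and take a closest pair $a,b$, one from each. Both are nearest points of $C$ to $(a+b)/2$, and the corresponding caps cover $\mathbb R^n$. □

We also use the compactness principle of Lawrence, Hare and Kenelly [12].

**Lemma 2.2** *Let $C\subset Z\subset X$. If every finite subset of $C$ splits into at most $m$ classes whose convex hulls lie in $Z$, then so does $C$.*

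*Proof* The maps $C\to\{1,\dots,m\}$ that split a given finite subset in this way form a nonempty closed subset of the compact space $\{1,\dots,m\}^C$. These subsets have the finite intersection property. □

## 3 Main Structure Results

**Theorem 3.1** *Let $C\subset X$ be closed with $\mu(C)\le k$. For every nonempty open convex set $U$ disjoint from $C$, there are continuous affine functions $g_1,\dots,g_k$, all positive on $U$, such that $\min_jg_j\le0$ on $C$. Consequently, for some family of continuous affine functions,*
$$C=\Big\{x:\min_{1\le j\le k}g_{ij}(x)\le0,\ \forall i\in I\Big\},\tag{3}$$
*and $C$ is weakly closed.*

**Theorem 3.2** *For each $n$ there is a constant $c_n$ with the following property. If $C\subset\mathbb R^n$ is closed, $\mu(C)\le k$ and $k\ge2$, then the sum of the rational Betti numbers of $C$ is at most $k^{c_n}$.*

**Theorem 3.3** *Let $C\subset\mathbb R^2$ be closed.*

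(i) *If $\mu(C)\le k$, then $C$ is a union of at most $c\,2^k$ closed convex sets, where $c$ is an absolute constant.*

(ii) *If, in addition, $C$ is the epigraph of a function $\mathbb R\to\mathbb R\cup\{+\infty\}$, then $2^{k-1}$ sets suffice.*

(iii) *$C$ is a locally finite union of closed convex sets if and only if it has locally finite modality.*

**Remark 3.1**

(a) The number $k$ in (3) is optimal. The set $\{x\in\mathbb R^k:\min_jx_j\le0\}$ has modality at most $k$, and its complement contains no line. A nonempty intersection of $k-1$ open half-spaces of $\mathbb R^k$ always contains one.

(b) Unions of $k$ hyperplanes in general position show that $c_n\ge n$. We make no attempt to optimize $c_n$ or $c$.

(c) Theorem 3.3(i) cannot be obtained by first bounding $\omega$ and then applying a general bound on $\gamma$ in terms of $\omega$. Indeed, $\omega$ can reach $2^{k-1}$ by Example 3.1, and any such general bound is at least quadratic [13].

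Both of our examples are obtained by cutting notches in a convex set.

**Lemma 3.1** *Let $P\subset\mathbb R^n$ be closed and convex. Let $A_e,B_e$ be open half-spaces, indexed by an arbitrary set, such that the notches $N_e=P\cap A_e\cap B_e$ are pairwise disjoint. Write $e'\prec e$ if $e'\ne e$ and $N_{e'}$ meets $A_e\cup B_e$. If $C=P\setminus\bigcup_eN_e$ contains a ladder of length $m\ge3$, there are indices $e_2\prec e_3\prec\dots\prec e_m$.*

*Proof* For fixed $j\ge2$, the points in (1) form a connected subset of $P\setminus C$. The notches are disjoint and relatively open, so these points lie in a single notch $N_{e_j}$. Since $a_j\in C$, we may assume by symmetry that $a_j\notin A_{e_j}$. Then $K_{j-1}\subset A_{e_j}$. The points $a_1,\dots,a_{j-1}$ belong to $C$, so they lie outside $B_{e_j}$, and hence so does $K_{j-1}$. For $j\ge3$, the notch $N_{e_{j-1}}$ meets $K_{j-1}\subset A_{e_j}\setminus B_{e_j}$. Thus $e_{j-1}\prec e_j$. □

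**Example 3.1** There is a continuous function on $\mathbb R$ whose epigraph has $\mu\le k$ and $\omega\ge2^{k-1}$. Thus Theorem 3.3(ii) is exact, and (i) is optimal up to the constant.

Let the children of an interval $e=\,]p-4\rho,p+4\rho[$ be $]p-2\rho,p-\rho[$ and $]p+\rho,p+2\rho[$. Starting from one interval, form generations $1,\dots,k$. Put $P=\{(x,r):r\ge x^2\}$, and consider the affine functions
$$\ell_{\alpha,\beta}(x)=x^2+(x-\alpha)(\beta-x).$$
For each interval $e$ of generation less than $k$, set
$$A_e=\{r<\ell_{p-\rho,\,p+4\rho}(x)\},\qquad B_e=\{r<\ell_{p-4\rho,\,p+\rho}(x)\}.$$
Then $C=P\setminus\bigcup_eN_e$ is the epigraph of a continuous function.

The set $P\cap(A_e\cup B_e)$ lies over $e$, and $N_e$ lies over $]p-\rho,p+\rho[$. So the notches are disjoint, and $e'\prec e$ only if $e'$ is a descendant of $e$. Lemma 3.1 gives $\mu(C)\le k$ for $k\ge2$, while $C$ is convex for $k=1$.

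The $2^{k-1}$ points $(\alpha,\alpha^2)$, where $\alpha$ is the center of an interval of generation $k$, belong to $C$. Two such centers $\alpha<\beta$ lie in different children of some $e$. Then $(p-\alpha)(\beta-p)<4\rho^2$, so the corresponding chord meets $N_e$ over $p$. These points therefore form a hidden set.

**Example 3.2** There is a compact set $C\subset\mathbb R^4$ with $\mu(C)=2$ that contains an infinite hidden set. Such a set accumulates in $C$, so $C$ is not a locally finite union of convex sets. We follow the construction described in [6, Sect. 3], which goes back to [10]. There the notched edges form a triangle-free graph, whereas here they form a complete graph.

Let $v(t)=(t,t^2,t^3,t^4)$, $v_i=v(1/i)$ and $P=\operatorname{conv}\{0,v_1,v_2,\dots\}$. Call the segments $e=[v_i,v_j]$, $i<j$, edges, and let $m_e$ be their midpoints. Any four distinct points of the curve $v$ are affinely independent. A limit of edges different from $e$ is another edge, a segment $[v_i,0]$, or $\{0\}$. Hence there is $d_e>0$ such that
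$$\operatorname{dist}(m_e,e')\ge d_e,\qquad\operatorname{dist}(m_{e'},e)\ge d_e,\qquad\forall e'\ne e.$$

Let $h_e$ be the affine function with $h_e(v(t))=(t-1/i)^2(t-1/j)^2$. It is nonnegative on $P$ and vanishes there exactly on $e$. Let $\varphi_e$ be affine, with values $\pm1$ at the two ends of $e$. Put
$$A_e=\{h_e<\varepsilon_e^2+\varepsilon_e\varphi_e\},\qquad B_e=\{h_e<\varepsilon_e^2-\varepsilon_e\varphi_e\}.$$
For small $\varepsilon_e>0$, compactness of $P$ gives
$$m_e\in N_e\subset B(m_e,d_e/2),\qquad P\cap(A_e\cup B_e)\subset e+B(0,d_e/2).$$
For $e'\ne e$ we have $\operatorname{dist}(m_{e'},e)\ge(d_e+d_{e'})/2$, so $N_{e'}$ misses $A_e\cup B_e$. By Lemma 3.1, the nonconvex set $C=P\setminus\bigcup_eN_e$ has modality $2$. It contains every $v_i$ and no $m_e$, so the $v_i$ form a hidden set.

*Proof of Theorem 3.1* Let $F\subset C$ be finite and let $K\subset U$ be a nonempty polytope. We claim that $F$ splits into at most $\mu(D)$ classes whose convex hulls miss $K$, where $D=C\cap\operatorname{conv}F$.

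We argue by induction on $\mu(D)$, in the span of $F\cup K$ with a Euclidean norm. If $\mu(D)=0$, then $F$ is empty. Otherwise, Lemma 2.1(iii) gives a cap $H$ of $D$ containing $K$. Take $F\setminus H$ as one class. By Lemma 2.1(i),
$$\mu(C\cap\operatorname{conv}(F\cap H))\le\mu(D)-1,$$
and the claim follows.

Therefore $F$ splits into at most $k$ classes whose hulls miss all of $U$. Otherwise, each of the finitely many splittings would give a point of $U$ in the hull of one of its classes, and the hull $K$ of these points would contradict the claim.

By Lemma 2.2, $C$ is covered by $k$ convex sets disjoint from $U$. The Hahn–Banach theorem now gives $g_1,\dots,g_k$. To obtain (3), let $U$ range over the open balls disjoint from $C$. □

The other two theorems rest on a subdivision result. Call a polytope $R$ *radial* for $C$ if there is a point $o$, not necessarily in $R$, such that

$$[o,y]\cap R\subset C,\qquad\forall y\in C\cap R.\tag{4}$$

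Lemma 2.1 and Helly's theorem cover a nonradial polytope by $n+1$ caps, in each of which the modality drops by one. Repeating this $t$ times would produce $(n+1)^t$ pieces. The point of the next proposition is that polynomially many suffice.

Its proof uses the following theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [1]. *For every symmetric semialgebraic relation on $\mathbb R^d$ there is $\delta>0$ such that any $N$ points contain a subset of at least $N^\delta$ points in which either all pairs of distinct points are related, or none is.*

**Proposition 3.1** *Let $C\subset\mathbb R^n$ be closed with $\mu(C)\le k$, let $P$ be a cube, and let $t\ge2$ be an integer. Then $P$ can be subdivided into a polytopal complex with at most $t^{q}$ faces, where $q$ depends only on $n$, such that each $n$-dimensional cell $R$ is radial or satisfies $\mu(C\cap R)\le k-t$.*

*Proof* We cut $P$ by hyperplanes, adding $n+1$ of them at each step. Cells are the closures of the resulting open regions. Call a cell *bad* if it satisfies neither conclusion.

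At step $i$, choose a bad cell $R_i$, if there is one, and an interior point $p_i$ of it. Let $U_i$ be the intersection of those caps chosen at earlier steps that contain $R_i$, with $U_1=\mathbb R^n$. This is an open neighborhood of $R_i$.

Since $R_i$ is not radial, for every $o\in P$ there are $y\in C\cap R_i$ and $z\in([o,y]\cap R_i)\setminus C$. By Lemma 2.1(ii), $o$ lies in a cap of $C$ with foot in $U_i$. By compactness and Helly's theorem, $n+1$ such caps $H_{i,0},\dots,H_{i,n}$ cover $P$. Denote their feet by $a_{i,s}$. Choose closed half-spaces $H'_{i,s}\subset H_{i,s}$ that still cover $P$, and add their boundary hyperplanes.

Suppose that $N$ steps have been made. Color each pair $l<i$ by the least $s$ such that $p_i\in H'_{l,s}$. The interior of $R_i$ misses the boundary of $H'_{l,s}$, so for this color

$$R_i\subset U_i\subset H_{l,s}.\tag{5}$$

We claim that there are no indices $i_1<\dots<i_{t+1}$ all of whose pairs have the same color $s$. Suppose there were. Since $R_{i_{t+1}}$ is bad, it contains a ladder of $C$ of length at least $\max\{1,k-t+1\}$. By (5), the cap $H_{i_r,s}$, $r\le t$, contains this ladder and all the feet $a_{i_{r'},s}$ with $r'>r$. Lemma 2.1(i) lets us append
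$$a_{i_t,s},\ a_{i_{t-1},s},\ \dots,\ a_{i_1,s}$$
in this order. The resulting ladder has length greater than $k$, a contradiction.

Encode step $i$ by a point of $\mathbb R^d$, $d=1+n+(n+1)^2$, listing $i$, $p_i$ and the coefficients of the $H'_{i,s}$. Each color is then a symmetric semialgebraic relation depending only on $n$. Applying the theorem of [1] to one color after another, we find at least $N^{\delta'}$ indices whose pairs all have the same color, where $\delta'>0$ depends only on $n$. Hence $N\le t^{1/\delta'}$.

The process thus stops, with no bad cell left. It has used at most $(n+1)t^{1/\delta'}$ hyperplanes, and $h$ hyperplanes cut a cube into $O((h+1)^n)$ faces. □

*Proof of Theorem 3.2* The singular homology of $C$ is the direct limit of that of its intersections with closed balls. By (2), we may therefore assume that $C$ is compact. It is locally contractible by Proposition 2.2, so we may use Čech cohomology.

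For a compact set $Y$, let $b(Y)$ be the total dimension of its rational Čech cohomology. The Mayer–Vietoris sequence gives

$$b(Y\cup Z)\le b(Y)+b(Z)+b(Y\cap Z).\tag{6}$$

We argue by induction on $n$, the case $n=0$ being trivial. Put $\beta=k^{c_{n-1}}$. Apply Proposition 3.1 with $t=k$ to a cube containing $C$. We obtain a complex with $M\le k^q$ faces. All its cells are radial, because a cell that misses $C$ is trivially so.

Let $\beta_d$ be the maximum of $b(C\cap V)$ over all unions $V$ of faces of dimension at most $d$, with $\beta_{-1}=0$. Build such a union by adding its faces $F$ in order of increasing dimension. Each face meets the previous ones in its relative boundary $\partial F$, so (6) gives

$$b(C\cap V)\le\sum_{F\subset V}\big[b(C\cap F)+b(C\cap\partial F)\big].\tag{7}$$

By (2) and the induction hypothesis, $\beta_d\le M(\beta+\beta_{d-1})$ for $d<n$.

Now let $R=\bigcap_i\{\ell_i\le0\}$ be a cell, given by its facet inequalities, and let $o$ satisfy (4). If $o\in R$, then $C\cap R$ is empty or starshaped. Otherwise, let $V$ be the union of the facets with $\ell_i(o)>0$. For $y\in R$, the segment from $o$ to $y$ enters $R$ at
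$$\pi(y)=o+s(y)(y-o),\qquad s(y)=\max_{\ell_i(o)>0}\frac{\ell_i(o)}{\ell_i(o)-\ell_i(y)}.$$
The map $\pi$ is a continuous retraction of $R$ onto $V$. By (4), moving along $[y,\pi(y)]$ is a deformation retraction of $C\cap R$ onto $C\cap V$.

In both cases $b(C\cap R)\le\max\{1,\beta_{n-1}\}$. Hence (7) gives $b(C)\le M(\beta+2\beta_{n-1})$, which is at most a power of $k$ depending only on $n$. □

In the plane we need the following theorem of Breen and Kay [5]. *If a closed set $D\subset\mathbb R^2$ with $\omega(D)<\infty$ is starshaped at $o$ and lies in a closed half-plane whose boundary contains $o$, then $\gamma(D)=\omega(D)$.*

**Lemma 3.2** *Let $D\subset\mathbb R^2$ be compact with $\mu(D)\le k$. Suppose that a convex set $R\supset D$ and a point $o$ satisfy $[o,y]\cap R\subset D$ for all $y\in D$. Then:*

(i) *A hidden subset of $D$ lying in an open half-plane whose boundary contains $o$ has at most $2^{k-1}$ points.*

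(ii) $\gamma(D)\le2^{k+1}$.

*Proof* (i) Let $S$ be a nonempty finite set of this kind, and put $D_S=D\cap\operatorname{conv}S$. We prove $|S|\le2^{\mu(D_S)-1}$ by induction on $\mu(D_S)$. We may assume that $|S|\ge2$.

No two points of $S$ are collinear with $o$, since the segment between them would lie in $D$. Also $o\notin\operatorname{conv}S$. Hence there are distinct $p,p'\in S$ such that $o$ lies strictly on one side of the line $pp'$, and $S$ lies in the opposite closed half-plane.

Choose $z\in[p,p']\setminus D$. The line through $o$ and $z$ strictly separates $p$ from $p'$. If it contained a point $y\in D_S$, we would have $z\in[o,y]\cap R\subset D$. So it misses $D_S$, and $D_S$ is disconnected.

By Lemma 2.1(iv), some cap of $D_S$ contains a subset $T\subset S$ with $|T|\ge|S|/2$. By Lemma 2.1(i), $1\le\mu(D_T)\le\mu(D_S)-1$. The induction hypothesis gives $|S|\le2|T|\le2^{\mu(D_S)-1}$.

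(ii) We may assume $D\ne\emptyset$. The set $D^*=\bigcup_{y\in D}[o,y]$ is compact and starshaped at $o$, and $D=D^*\cap R$. Let $x_1,\dots,x_m$, $m\ge2$, be hidden in $D^*$, and choose $y_i\in D$ with $x_i\in[o,y_i]$.

If $[y_i,y_j]\subset D$, the triangle $\operatorname{conv}\{o,y_i,y_j\}$ lies in $D^*$, which forces $i=j$. So the $y_i$ are distinct and form a hidden subset of $D$. None of them is $o$, since no $x_i$ is. Splitting them by a line through $o$ that avoids them all, we obtain $m\le2^k$ from (i).

Thus $\omega(D^*)\le2^k$. Apply the theorem of Breen and Kay to the two closed halves into which a line through $o$ cuts $D^*$, and intersect the resulting sets with $R$. □

*Proof of Theorem 3.3* Since $C$ is closed, convex pieces can always be replaced by their closures.

(i) By Lemma 2.2 and (2), we may assume that $C$ is compact. Let $q$ be the exponent of Proposition 3.1 for $n=2$, and fix an integer $t\ge2$ with $t^q\le2^t$. We prove $\gamma(C)\le2^{t+k+1}$ by induction on $k$.

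Subdivide a square containing $C$ as in Proposition 3.1. If a cell $R$ is radial, Lemma 3.2 gives $\gamma(C\cap R)\le2^{k+1}$. Otherwise $1\le\mu(C\cap R)\le k-t$, and the induction hypothesis gives
$$\gamma(C\cap R)\le2^{t+(k-t)+1}=2^{k+1}.$$
There are at most $2^t$ cells, and the bound follows.

(ii) By Lemma 2.2 and (2), we may assume that $C$ is nonempty and lies over a compact interval. The function is lower semicontinuous, so after a translation $C\subset\{(x,r):r\ge1\}$.

The map $\Phi(x,r)=(x/r,1/r)$ is an involutive homeomorphism of the open upper half-plane that preserves convex hulls. The set $D=\Phi(C)\cup\{0\}$ is compact and starshaped at $0$. Its ladders and hidden sets with at least two points avoid $0$. Hence $\mu(D)=\mu(C)$, and Lemma 3.2(i) gives $\omega(D)\le2^{k-1}$. By the theorem of Breen and Kay, $D$ is a union of at most $2^{k-1}$ convex sets. Intersect them with the open upper half-plane and apply $\Phi$.

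(iii) If $C$ is a locally finite union, then $C\cap\overline B(x,r)$ is a finite union of convex sets for $x\in C$ and small $r$, so its modality is finite. For the converse, apply (i) to one such set for each $x\in C$ and collect the pieces. □

In $\mathbb R^3$ we prove only that the phenomenon of Example 3.2 cannot occur. The averaging argument is in the spirit of [4].

**Proposition 3.2** *If $C\subset\mathbb R^3$ is closed and $\mu(C)\le k$, then $\omega(C)\le120^{k-1}$.*

*Proof* Let $S$ be a hidden set of $N\ge2$ points. By Lemma 2.1(i) and induction on $k$, it suffices to find a cap containing at least $N/120$ of them. By Lemma 2.1(ii), each segment joining two points of $S$ is covered by two caps. This settles the case $N<6$.

Among any six points, some two span a segment that meets the convex hull of the other four. To see this, apply Radon's theorem to five of them, and if one part is a single point, add the sixth point to it. By averaging, some segment $[p,p']$ with ends in $S$ meets the hulls of at least $1/15$ of the quadruples of $S\setminus\{p,p'\}$.

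Take two caps covering $[p,p']$. The complement of their union is convex, so each of these quadruples has a point in the union. The union therefore contains at least $2+(N-2)/60$ points of $S$. □

Consequently, in $\mathbb R^3$, bounding $\gamma$ in terms of $\mu$ is equivalent to bounding it in terms of $\omega$. The latter question was raised for starshaped sets in [6, Problem 2], and we do not settle it here.

## 4 Applications

### 4.1 Disjunctive Programming

The existence theorem of [3] requires a convex decomposition of the constraint set. In reflexive spaces, Theorem 3.1 gives global solutions from a bound on the modality, even when no finite decomposition exists.

**Theorem 4.1** *Let $X$ be reflexive, let $C\subset X$ be nonempty and closed with $\mu(C)<\infty$, and let $f$ be lower semicontinuous and quasiconvex. Assume that there is $\rho>0$ such that, for every $x\in C$ with $\|x\|>\rho$, some $y\in C$ satisfies $\|y\|<\|x\|$ and $f(y)\le f(x)$. Then $f$ attains its infimum on $C$.*

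*Proof* The set $C$ is weakly closed by Theorem 3.1, and $f$ is weakly lower semicontinuous. So, for $x\in C$, the set
$$\{y\in C:\|y\|\le\|x\|,\ f(y)\le f(x)\}$$
is weakly compact and has an element of least norm. By assumption, this norm is at most $\rho$. Hence the weakly compact set $C\cap\overline B(0,\rho)$ is nonempty, and a minimizer of $f$ on it is a minimizer on $C$. □

For a constraint $\min_{j\in J}g_j(x)\le0$, with the minimum attained everywhere, Hypothesis (H) of [3] asks that each feasible point have a neighborhood on which only finitely many indices attain the minimum. In the plane we can identify the closed sets that arise in this way.

**Corollary 4.1** *A nonempty closed set $C\subset\mathbb R^2$ has the form $\{\min_{j\in J}g_j\le0\}$, with lower semicontinuous quasiconvex functions $g_j$ satisfying* (H), *if and only if it has locally finite modality. The $g_j$ can then be taken convex and Lipschitz.*

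*Proof* Necessity follows from [3, Proposition 4.1] and Theorem 3.3(iii). Conversely, by Theorem 3.3(iii) and compactness, $C$ meets each square of the unit grid in a finite union of compact convex sets. List the nonempty ones as $C_j$, $j\in J$, and put $g_j=\operatorname{dist}(\cdot,C_j)$. Each bounded set meets only finitely many $C_j$, so the minimum is attained. If $x\in C$ and $j$ attains it somewhere in $B(x,1)$, then $C_j$ meets $B(x,2)$. This proves (H). □

### 4.2 Bilevel Programming

Consider a bilevel program with a scalar upper level variable $x$, whose lower level problem has the marginal function

$$\begin{aligned}l(x)=\inf_y\quad&f_l(x,y),\\ \text{s.t.}\quad&(x,y)\in C,\\ &h_j(x,y)\le0,\quad j=1,\dots,p.\end{aligned}$$

Suppose that $f_l$ is convex and the $h_j$ are quasiconvex. If $C$ is a union of $k$ convex sets, then $l$ is a minimum of $k$ convex functions, a structure that proximal methods can exploit [7]. Finite modality is enough to keep this structure, whatever the dimension of the lower level.

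**Theorem 4.2** *Let $Y$ be a reflexive Banach space. Assume that:*

(a) *$C\subset\mathbb R\times Y$ is closed and bounded, and $\mu(C)\le k$.*

(b) *$f_l$ is lower semicontinuous and convex on $\mathbb R\times Y$.*

(c) *The functions $h_j$ are lower semicontinuous and quasiconvex on $\mathbb R\times Y$.*

*Then $l$ is the minimum of at most $2^{k-1}$ lower semicontinuous convex functions. This number is optimal for every $k$, already when $Y=\mathbb R$.*

*Proof* The set $D=C\cap\bigcap_jS_0(h_j)$ has modality at most $k$ by (2), and is weakly compact by Theorem 3.1. Hence the infimum defining $l(x)$ is attained whenever $l(x)<+\infty$. Each sublevel set of $l$ is the projection of a weakly compact set, so $l$ is lower semicontinuous.

Let $a_i=(x_i,r_i)$, $1\le i\le m$, be a ladder in $\operatorname{epi}l$. Choose $b_i=(x_i,y_i)\in D$ with $f_l(b_i)\le r_i$. If a convex combination of the $b_i$ belongs to $D$, then the same combination of the $a_i$ belongs to $\operatorname{epi}l$, by convexity of $f_l$. In view of (1), the $b_i$ form a ladder in $D$. Thus $\mu(\operatorname{epi}l)\le k$.

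By Theorem 3.3(ii), $\operatorname{epi}l$ is a union of at most $2^{k-1}$ convex sets $E_i$. Each set $\operatorname{cl}(E_i+\{0\}\times\mathbb R_+)$ lies in $\operatorname{epi}l$ and is the epigraph of a lower semicontinuous convex function $l_i$. Therefore $l=\min_il_i$.

For optimality, take $f_l(x,y)=y$, no constraints $h_j$, and for $C$ the intersection of the set of Example 3.1 with a large square. □
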